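# A CONVERSE OF THE KANTOROVICH THEOREM FOR OPERATORS WITH GENERALIZED HÖLDER DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For operators with Lipschitz derivative, the Kantorovich theorem gives convergence of Newton's method under the sharp condition for the existence of a solution. We prove that no other generalized Hölder hypothesis with concave moduli has this property in all real Banach spaces. Let the derivative have a modulus of continuity $\omega$, and a modulus $\omega_0\le\omega$ at the starting point, both concave and unbounded. Then Newton's method always converges below the solvability threshold if and only if $\omega$ and $\omega_0$ are the same linear function on $[0,\omega_0^{-1}(1)]$. In every other case there is an equation in $\mathbb R^3$ with the maximum norm, strictly below the threshold, whose Newton approximations enter a cycle.

For $\omega_0=\omega$ we also determine the largest admissible length of the first Newton step within a factor of 6.

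**Key Words and Phrases:** Newton–Kantorovich approximations, generalized Hölder hypotheses, center-Lipschitz hypotheses, solvability threshold, cycles.

**Mathematics Subject Classification:** 65J15, 47J25.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $f$ be a $Y$-valued operator which is continuously differentiable on a neighbourhood of the closed ball $B(x_0,R)\subset X$. We study the equation $f(x)=0$ and the Newton approximations

$$x_{n+1}=x_n-f'(x_n)^{-1}f(x_n),\qquad n\ge0. \tag{1}$$

By a *modulus* we mean a continuous, concave, increasing function from $[0,\infty)$ onto itself. We suppose that $f'(x_0)$ is invertible and that, for two moduli $\omega_0\le\omega$ and all $x,x'\in B(x_0,R)$,

$$\|f'(x_0)^{-1}(f'(x)-f'(x'))\|\le\omega(\|x-x'\|), \tag{2}$$

$$\|f'(x_0)^{-1}(f'(x)-f'(x_0))\|\le\omega_0(\|x-x_0\|). \tag{3}$$

Put

$$a:=\|f'(x_0)^{-1}f(x_0)\|,\qquad r_*:=\omega_0^{-1}(1),\qquad a_*:=\int_0^{r_*}(1-\omega_0(t))\,dt .$$

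If $R\ge r_*$ and $a\le a_*$, the equation has a solution, by the majorant principle for the modified Newton method [10]. If $a>a_*$, the scalar equation $t-a-\int_0^{t_+}\omega_0=0$ has none. We call $a_*$ the *solvability threshold*.

In the Lipschitz case, Kantorovich proved that (1) converges up to this threshold. In 1956, Vertgeim [11] treated Hölder derivatives under a more restrictive condition. The region between convergence and solvability, known as the *terra incognita* of the method, was reduced in [1], [8], [7] and [6]. Separate constants in (2) and (3) were used to enlarge the known convergence region in, for example, [3] and [2]. Convergence up to the solvability threshold is known under hypotheses of a different form, with a Lipschitz constant depending on the radius of the ball [13].

In 2004, Cianciaruso [5] studied Newton-like methods under generalized Hölder hypotheses, following Argyros [4]. For Newton's method, her condition asks for a zero of

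$$\varphi_\alpha(r)=\alpha\int_0^r\omega(t)\,dt-r+a,$$

where $\alpha\ge1$ is computed from the data. When $\omega_0=\omega$, the value $\alpha=1$ gives exactly the solvability threshold. It is therefore natural to ask for which moduli the loss $\alpha>1$ comes from the proof, and for which it belongs to the method.

We answer this question in Section 2: Newton's method reaches the solvability threshold in all real Banach spaces only in the case treated by Kantorovich. In particular, the terra incognita contains counterexamples for every Hölder exponent in $(0,1)$. Also, the Lipschitz constant in the Kantorovich condition cannot be replaced by a smaller center-Lipschitz constant, however close the two are. Scalar examples cannot prove this characterization, since it is false on the real line.

In Section 3 we take $\omega_0=\omega$ and locate the true convergence threshold within a factor of 6. We do not determine its exact value. As the Hölder exponent tends to zero, the admissible $a$ found there exceeds that of [5] and [7] by an unbounded factor.

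Two of our devices are familiar. Scalar cycles of period two are used to prove optimality of local convergence radii (see [9]). Prescribing an orbit and then fitting a function to it is common in counterexamples for quasi-Newton methods (see [12]). The mechanism that produces the cycle in Section 2 appears to be new.

## 2. Convergence of the Newton approximations up to the solvability threshold

We first recall the classical result.

**Theorem 2.1.** [10] *Suppose that (2) holds with $\omega(t)=Kt$, that $R\ge1/K$ and that $2aK\le1$. Then the approximations (1) are well defined and converge to a zero of $f$.*

Let $\ell_\infty^3$ denote $\mathbb R^3$ with the maximum norm. Our main result is the following converse.

**Theorem 2.2.** *Let $\omega_0\le\omega$ be moduli and let $r_*\le R<\infty$. The following statements are equivalent.*

(a) *For all real Banach spaces $X,Y$ and every $f$ satisfying (2), (3) and $a<a_*$, the approximations (1) are well defined and converge.*

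(b) *The same holds for $X=Y=\ell_\infty^3$.*

(c) *$\omega(t)=\omega_0(t)=t/r_*$ for $0\le t\le r_*$.*

*If (c) fails, there is an operator in $\ell^3_\infty$ satisfying (2), (3) and $a<a_*$ whose Newton approximations are well defined, remain in the interior of $B(x_0,r_*)$, and enter a nonconstant cycle.*

If (c) holds, then $a_*=r_*/2$, and concavity gives $\omega(t)\le t/r_*$ for all $t$. Hence (a) follows from Theorem 2.1. Clearly (a) implies (b). It remains to construct the example, so from now on we suppose that (c) fails.

Extend $\omega_0$ by zero to negative arguments and put $\Omega_0(t):=\int_0^t\omega_0$. The function

$$s(q):=\big[\omega(q/2)-\omega_0(q/2)\big]+\big[2\omega_0(q/2)-\omega_0(q)\big],\qquad q>0,$$

is a sum of two nonnegative terms. If $s(q)=0$, then $\omega_0$ is linear on $[0,q]$. The function $\omega-\omega_0$ is then concave and nonnegative on $[0,q]$ and vanishes at the midpoint, so it vanishes on the whole interval. Since (c) fails, $s>0$ on $[r_*,R]$. By continuity, $s>0$ on $[\rho,R]$ for some $\rho\in(\frac23r_*,r_*)$.

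We can now fix $\sigma>0$ such that

$$\omega(t)-\omega(t')\ge\sigma(t-t'),\qquad \omega_0(t)-\omega_0(t')\ge\sigma(t-t')\qquad(0\le t'\le t\le2R), \tag{4}$$

$$\omega_0(q)-\omega_0(q')\le\omega(q-q')-\sigma\min\{q-q',|q'|\}\qquad(\rho\le q\le R,\ -R\le q'\le q). \tag{5}$$

Indeed, (4) holds for small $\sigma$ because the moduli are concave and strictly increasing, and it implies (5) for $q'<0$. For $q'\in[0,q]$, the function $\omega(q-q')+\omega_0(q')-\omega_0(q)$ is concave in $q'$, nonnegative at the endpoints, and equal to $s(q)$ at the midpoint. This gives (5) as soon as $\sigma\le 2R^{-1}\min_{[\rho,R]}s$.

Write the points of $\ell^3_\infty$ as $x=(p,q,y)$. We call a real $C^1$ function $h$ *admissible* if

$$\|\nabla h(x)-\nabla h(x')\|_1\le\omega(\|x-x'\|),\qquad \|\nabla h(x)\|_1\le\omega_0(\|x\|)\qquad (x,x'\in B(0,R)).$$

If the three components of a map $g$ are admissible, then $f(x):=x-g(x)$ satisfies (2) and (3), with $x_0=0$ and $f'(0)=I$. Set

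$$\lambda:=\frac{\sigma}{20},\qquad \varepsilon:=\frac{\lambda\rho}{4R},\qquad H(q,p):=\Omega_0(q)-\frac\lambda2(p-2q)_+^2 .$$

Let $\gamma(x):=p-q$ if $q<p<2q$, and $\gamma(x):=0$ otherwise.

**Lemma 2.3.** *Let $k\in C^2(\mathbb R^3)$ satisfy*

(i) *$k=0$ for $q\le\rho$;*

(ii) *$\|\nabla k(x)-\nabla k(x')\|_1\le\varepsilon\|x-x'\|$;*

(iii) *$\partial_qk+|\partial_pk|+|\partial_yk|\le\varepsilon\gamma(x)$.*

*Then $h:=H(q,p)+k$ is admissible. The same holds with the roles of $p$ and $q$ exchanged.*

**Proof.** The $\ell_1$-norm of a linear form is the largest of its absolute values at the four vectors $v=(\pm1,1,\pm1)$. Fix such a $v$ and put

$$G:=\partial_vh=\omega_0(q)+(2-v_1)\lambda(p-2q)_++\partial_vk .$$

The middle term is nonnegative and $9\lambda$-Lipschitz. The last term is $\varepsilon$-Lipschitz, vanishes for $q\le\rho$, and is at most $\varepsilon\gamma$.

By (4), $G(x)\ge-\varepsilon\|x\|\ge-\omega_0(\|x\|)$. If $q<0$, then $G(x)\le9\lambda\|x\|\le\omega_0(\|x\|)$. If $q\ge0$, then

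$$G(x)\le\omega_0(q)+(3\lambda+\varepsilon)(p-q)_+\le\omega_0(\max\{p,q\})\le\omega_0(\|x\|).$$

It remains to prove that $G(x)-G(x')\le\omega(D)$ for every ordered pair $x=(p,q,y)$, $x'=(p',q',y')$ in the ball, where $D:=\|x-x'\|\le 2R$.

If $q-q'\le D/2$, the subadditivity of $\omega_0$ and (4) give

$$G(x)-G(x')\le\omega(D/2)+(9\lambda+\varepsilon)D\le\omega(D/2)+\sigma D/2\le\omega(D).$$

Suppose now that $q-q'>D/2$. Then $p-2q<p'-2q'$, so the middle term makes a nonpositive contribution. The first term contributes at most $\omega(D)$. This settles the case $q\le\rho$, where the last term vanishes at both points.

If $q>\rho$ and $q'\ge\rho/2$, then $\min\{q-q',q'\}\ge\rho D/(4R)$. By (5),

$$G(x)-G(x')\le\omega(D)-\frac{\sigma\rho D}{4R}+\varepsilon D\le\omega(D).$$

Finally, let $q>\rho$ and $q'<\rho/2$, so that $\partial_vk(x')=0$. If $\gamma:=\gamma(x)=0$, we are done. Otherwise $p=q+\gamma<2q$, and

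$$G(x)-G(x')\le\omega_0(q)-\omega_0(q')-\lambda(p'-2q')_++\varepsilon\gamma .$$

At least one of the following cases occurs.

- $|q'|\ge\gamma/8$. Then (5) gives $\omega_0(q)-\omega_0(q')\le\omega(D)-\sigma\gamma/8$.
- $|q'|<\gamma/8$ and $p'\ge\gamma/2$. Then $\lambda(p'-2q')_+\ge\lambda\gamma/4$.
- $p'<\gamma/2$. Then $D>q+\gamma/2$, and (4) gives $\omega_0(q)\le\omega(D)-\sigma\gamma/2$.

In each case the term $\varepsilon\gamma$ is absorbed. $\square$

We shall use perturbations of a special form. Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,\frac13]$, $S=1$ on $[\frac23,\infty)$ and $S'(\frac12)\ge1$. Put

$$\rho':=\frac{\rho+r_*}{2},\qquad \chi(t):=S\Big(\frac{t-\rho}{\rho'-\rho}\Big).$$

A *ramp in $q$*, of height $\beta>0$ and width $w\in(0,r_*]$, is a function

$$-\beta\,\chi(q)\,S\Big(\frac{q+\iota z-z_0}{w}\Big),$$

where $z$ is one of the other two coordinates, $\iota\in\{-1,0,1\}$ and $z_0\in\mathbb R$. It satisfies (i), and it satisfies (iii) with right-hand side zero. Its second derivatives are $O(\beta/w^2)$. Hence there is $\tau>0$ such that it satisfies (ii) with $\varepsilon/3$ in place of $\varepsilon$ whenever

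$$\beta\le\tau w^2. \tag{6}$$

Ramps in $p$ are defined in the same way.

We also need the scalar Newton map at the threshold. For $0\le t<r_*$ put

$$m(t):=1-\omega_0(t),\qquad\varphi(t):=a_*+\Omega_0(t)-t=\int_t^{r_*}m,\qquad N(t):=t+\frac{\varphi(t)}{m(t)} .$$

Let $L>0$ be the left derivative of $\omega_0$ at $r_*$, and write $\xi=r_*-t$. By concavity,

$$L\xi\le m(t)\le\frac{\xi}{r_*},\qquad \frac{L\xi^2}{2}\le\varphi(t)\le\frac{\xi\, m(t)}{2}. \tag{7}$$

The map $N$ is locally Lipschitz on $(0,r_*)$, with $N'=\varphi\,\omega_0'/m^2>0$ almost everywhere. As $t\uparrow r_*$,

$$m(t)\sim L\xi,\qquad\varphi(t)\sim \frac{L\xi^2}{2},\qquad N'(t)\to\frac12. \tag{8}$$

The sequence $t_0:=0$, $t_{i+1}:=N(t_i)$ increases to $r_*$, and $e_i:=r_*-t_i$ satisfies $e_{i+1}/e_i\to\frac12$.

**Proof of Theorem 2.2.** We construct $f(x)=x-g(x)$, where $g$ has the components

$$\begin{aligned}
h_p&=a+H(p,q)+P,\\
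h_q&=a+H(q,p)+V+\sum_{i=j+2}^{n}k_i+Q,\\
h_y&=a+H(p,q)+U.
\end{aligned} \tag{9}$$

Here $P,U$ will be ramps in $p$, $V,Q$ will be ramps in $q$, and the $k_i$ will be bump functions.

At first all three coordinates follow the sequence $(t_i)$. The ramps $U$ and $V$ make $q$ fall slightly behind $p$ without changing its limit. The bumps amplify this delay until $q$ converges at a slower geometric rate than $p$. The difference between the two rates then allows $P$ and $Q$ to send the orbit back to an earlier point.

We take $a=a_*$ until the last step. For this $f$, the iteration (1) reads

$$x_{i+1}=g(x_i)+g'(x_i)(x_{i+1}-x_i). \tag{10}$$

Every point $x_i=(p_i,q_i,y_i)$ with $i\ge1$ will satisfy $p_i<2q_i$ and $q_i<2p_i$. The terms containing $\lambda$ therefore vanish near these points. At $x_0=0$ they vanish together with their gradients. Consequently, if the total perturbation $k$ in $h_q$ depends only on $q$ near $x_i$, then

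$$q_{i+1}=q_i+\frac{\varphi(q_i)+k(x_i)}{m(q_i)-\partial_qk(x_i)}. \tag{11}$$

The analogous formula holds for $p$. In Steps 1 and 2 we leave out $P$ and $Q$, so that $p_i=t_i$.

*Step 1: creating a delay.* Fix $j$ with $t_{j-1}>\rho'$. Choose $w>0$ with $w\le t_j-t_{j-1}$ and $3w\le t_{j+1}-t_j$, and put

$$\delta:=\tau w^2,\qquad U(p):=-\delta\,\chi(p)\,S\Big(\frac12+\frac{p-t_j}{w}\Big).$$

By (10), $y_{i+1}=t_{i+1}+U(t_i)+U'(t_i)(t_{i+1}-t_i)$. Since $U'(t_j)\le-\delta/w$,

$$y_i=t_i\quad(i\le j),\qquad y_{j+1}\le t_{j+1}-3\delta,\qquad y_i=t_i-\delta\quad(i\ge j+2). \tag{12}$$

As $y_{j+1}\to t_{j+1}$ when $w\to0$, we may assume that $y_{j+1}>0$. In particular $\delta<r_*/3$. Now set

$$V:=-\beta_0\,\chi(q)\,S\Big(\frac{q-y-\delta}{\delta}\Big),\qquad 0<\beta_0\le\tau\delta^2 .$$

This ramp vanishes where $q-y<\frac43\delta$. By (11) and (12), $q_i=t_i$ for $i\le j+1$, and $V=-\beta_0$ near $x_{j+1}$. Writing $\gamma_i:=t_i-q_i$, we obtain

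$$\gamma_{j+2}=\frac{\beta_0}{m(t_{j+1})}>0.$$

We choose $\beta_0$ so small that $2\gamma_{j+2}\le t_{j+2}-t_{j+1}$. For $i\ge j+2$, the inequality $q_i\le t_i$ implies $q_i-y_i\le\delta$, so that $V$ vanishes near $x_i$.

*Step 2: amplifying the delay.* For a number $\eta\in(0,1/r_*]$ to be fixed shortly, define

$$q_{i+1}:=q_i+\frac{\varphi(q_i)}{m(q_i)+\eta\gamma_i},\qquad i\ge j+2, \tag{13}$$

and put $\xi_i:=r_*-q_i=\gamma_i+e_i$. By induction, $q_i<q_{i+1}<N(q_i)<t_{i+1}$. Thus $0<\gamma_i<\xi_i$. With $c:=Lr_*/12\le1/12$, it follows from (7) that

$$q_{i+1}-q_i\ge3c\,\xi_i. \tag{14}$$

In particular, $q_i\to r_*$.

Fix $\Psi\in C_c^\infty((-1,1)^2)$ with $\Psi(u,v)=v$ near the origin, and set

$$k_i:=-\eta c\,\gamma_i^2\,\Psi\Big(\frac{p-t_i}{c\gamma_i},\frac{q-q_i}{c\gamma_i}\Big),\qquad i\ge j+2 .$$

By (14), the supports of these functions are pairwise disjoint. On the support of $k_i$ we have $q>\rho'$ and $\frac56\gamma_i\le p-q\le\frac76\gamma_i$, and hence $q<p<2q$.

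The first derivatives of $k_i$ are bounded by $C\eta\gamma_i$ and its second derivatives by $C\eta/c$, where $C$ depends only on $\Psi$. We can therefore fix $\eta$ so small that every finite sum of distinct $k_i$ satisfies (i), (iii), and (ii) with $\varepsilon/3$ in place of $\varepsilon$.

Near $x_i$ we have $k_i=-\eta\gamma_i(q-q_i)$, and $k_i$ vanishes near the other points of the orbit. So (11) becomes (13) at every step for which the bump is included in (9).

From (13),

$$\gamma_{i+1}=N(t_i)-N(q_i)+\frac{\varphi(q_i)}{m(q_i)}\cdot\frac{\eta\gamma_i}{m(q_i)+\eta\gamma_i}.$$

Using (8) and $\gamma_i<\xi_i$, we get

$$\liminf_{i\to\infty}\frac{\gamma_{i+1}}{\gamma_i}\ge\frac12+\frac{\eta}{2(L+\eta)}=:2^{-\nu},\qquad 0<\nu<1 .$$

Hence $e_i/\gamma_i\to0$ and $\gamma_i\sim\xi_i$. Inserting this in (13) gives $\xi_{i+1}/\xi_i\to2^{-\nu}$. Therefore

$$e_i=2^{-i+o(i)},\qquad \xi_i=2^{-\nu i+o(i)}. \tag{15}$$

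*Step 3: closing the orbit.* Since

$$\frac{\nu}{2-\nu}-(2\nu-1)=\frac{2(1-\nu)^2}{2-\nu}>0,$$

there is $\mu\in(0,1)$ with $2\nu-1<\mu<\nu/(2-\nu)$. Put $l:=\lfloor\mu n\rfloor$. By (15), as $n\to\infty$,

$$\frac{e_ne_l}{\xi_n^2}\to0,\qquad\frac{\xi_n\xi_l}{e_l^2}\to0,\qquad\frac{\xi_{n-1}}{e_l}\to0. \tag{16}$$

For large $n$ we thus have $j+2\le l\le n-2$ and $2\xi_{n-1}\le e_l<\delta/3$. Define

$$w_1:=q_n-q_{n-1},\qquad\beta_1:=m(t_n)(t_{n+1}-t_l),$$

$$w_2:=q_{n+1}-t_l,\qquad\beta_2:=m(q_{n+1})\big(N(q_{n+1})-q_{l+1}\big).$$

By (7) and (14),

$$w_1\ge3c\,\xi_n,\qquad w_2\ge \frac{e_l}{2},\qquad 0<\beta_1\le \frac{e_ne_l}{r_*},\qquad0<\beta_2\le\frac{\xi_n\xi_l}{r_*} .$$

In view of (16), we can fix $n$ so large that also

$$0<\beta_1<\tau w_1^2,\qquad0<\beta_2<\tau w_2^2. \tag{17}$$

Set

$$P:=-\beta_1\chi(p)\,S\Big(\frac{p+q-t_{n-1}-q_{n-1}}{w_1}\Big),\qquad Q:=-\beta_2\chi(q)\,S\Big(\frac{q-p}{w_2}\Big).$$

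This completes the definition (9). All four ramps satisfy (6), so the three components are admissible by Lemma 2.3.

The ramp $P$ vanishes near $x_0,\dots,x_{n-1}$, because $t_i+q_i$ increases with $i$. The ramp $Q$ vanishes near $x_0,\dots,x_n$, because $q_i\le t_i$. Hence $x_0,\dots,x_n$ are the points found in Steps 1 and 2.

Near $x_n$ we have $P=-\beta_1$ and $h_y=h_p+\beta_1-\delta$. By (10), (11) and the choice of $\beta_1$,

$$x_{n+1}=(t_l,\ q_{n+1},\ t_l+\beta_1-\delta).$$

In a neighbourhood of this point:

- $P=0$, because $e_l\ge2\xi_{n-1}$ gives $t_l+q_{n+1}\le t_{n-1}+q_{n-1}$;
- $V=0$, because $q-y=w_2-\beta_1+\delta<\frac43\delta$ at the point;
- every $k_i$ vanishes, because $q>p$;
- $Q=-\beta_2$ and $U=-\delta$.

The choice of $\beta_2$ now gives

$$x_{n+2}=(t_{l+1},\ q_{l+1},\ t_{l+1}-\delta)=x_{l+1}.$$

Since $\beta_1\le e_l<\delta$, all coordinates of all these points lie in $[0,r_*)$. By (3), each $f'(x_i)$ is invertible, so they are indeed the Newton approximations. The cycle is nonconstant because $x_{l+2}\ne x_{l+1}$.

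*Step 4: passing below the threshold.* In (9), replace $a_*$ by a nearby number $a<a_*$. Keep all perturbations fixed except for the two heights $\beta_1,\beta_2$. The new iterates $x_0(a),\dots,x_n(a)$ depend continuously on $a$, and they do not depend on these heights.

The first coordinate of $x_{n+1}(a)$ is an affine function of $\beta_1$ with slope $-1/m(p_n(a))$. Choose $\beta_1(a)$ so that it equals $p_l(a)$. Then $\beta_1(a)\to\beta_1$ and $x_{n+1}(a)\to x_{n+1}$ as $a\to a_*$.

Near both $x_l$ and $x_{n+1}$ we have $h_p=a+\Omega_0(p)$ and $h_y=h_p-\delta$. So the first and third coordinates of $x_{n+2}(a)$ agree with those of $x_{l+1}(a)$. The second coordinate is an affine function of $\beta_2$ with slope $-1/m(q_{n+1}(a))$. Choose $\beta_2(a)$ so that it agrees as well. Then $\beta_2(a)\to\beta_2$.

For $a$ close enough to $a_*$, the strict inequalities (17) persist, the orbit stays in the open ball of radius $r_*$, and the cycle remains nonconstant. Since $f'(0)=I$ and $\|f(0)\|=a<a_*$, the proof is complete. $\square$

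**Remark 2.4.** We record four consequences.

1. Let $\omega=\omega_0$ be nonlinear on $[0,r_*]$, and take $R=r_*$. In the example, $\varphi_\alpha(r_*)<0$ for all $\alpha$ close to $1$. So no refinement of the argument in [5] can bring $\alpha$ arbitrarily close to $1$.
2. For $\omega(t)=\omega_0(t)=Kt^\theta$ with any $0<\theta<1$, the strict solvability condition $Ka^\theta<(\theta/(1+\theta))^\theta$ does not imply convergence.
3. For $\omega(t)=Kt$ and $\omega_0(t)=K_0t$ with any $K>K_0>0$, the condition $2aK_0<1$ does not imply convergence.
4. The example exists in every real Banach space containing $\ell_\infty^3$ isometrically, such as $C[0,1]$. It suffices to compose $g$ with a norm-one projection onto that subspace, which exists by the Hahn–Banach theorem.

**Remark 2.5.** On the real line, convergence up to the threshold does not imply (c). We claim that it holds whenever $\omega(t)\le2Lt$ for all $t$. An example is $\omega(t)=\omega_0(t)=\min\{2t,t+\frac14\}$.

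Normalize so that $x_0=0$, $f'(0)=1$ and $f(0)=-a\in[-a_*,0)$. Then $f'(x)\ge m(|x|)$ for $|x|<r_*$, and $f\ge-\varphi$ on $[0,r_*)$. As long as the values $f(x_n)$ are negative, (7) gives

$$0<d:=x_{n+1}-x_n\le\frac{r_*-x_n}{2}.$$

If they never become positive, the sequence converges monotonically to a zero.

Otherwise, let $f(x_{n+1})$ be the first positive value, and let $x_*\in(x_n,x_{n+1})$ be a zero. On the interval $|x-x_*|\le x_{n+1}-x_*$ we have $f'\ge m(x_{n+1})\ge Ld$. A Newton step from a point $x$ of this interval therefore has error at most $|x-x_*|^2/d$. Since $x_{n+1}-x_*<d$, the sequence converges to $x_*$.

We do not decide here whether the characterization holds in dimension two or in Hilbert spaces.

## 3. The convergence threshold under generalized Hölder conditions

In this section $\omega_0=\omega$, so that (3) follows from (2). For comparison, we recall the Hölder case of the result in [5].

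**Theorem 3.1.** [7], [5] *For $0<\theta<1$ there is an explicitly defined $\alpha(\theta)\in[1,2^{1-\theta})$ with the following property. If (2) holds with $\omega(t)=Kt^\theta$ and $R\ge r_*$, and if*

$$Ka^\theta\le\frac1{\alpha(\theta)}\Big(\frac{\theta}{1+\theta}\Big)^\theta,$$

*then the approximations (1) are well defined and converge to a zero of $f$.*

For an arbitrary modulus, put

$$\Omega(t):=\int_0^t\omega,\qquad \bar\omega(t):=\frac{\Omega(t)}{t}.$$

The function $\bar\omega$ is strictly increasing, and $\bar\omega\le\omega$. Let $\bar a$ be the unique solution of

$$\omega(\bar a)+\bar\omega(\bar a)=1 .$$

The next theorem shows that the size of the convergence threshold is given by $\bar a$.

**Theorem 3.2.** *Let $\omega$ be any modulus.*

(i) *If $f$ satisfies (2), $a\le\bar a/3$ and $R\ge3a$, then the approximations (1) are well defined, remain in $B(x_0,3a)$, and converge to a zero of $f$.*

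(ii) *There is $f:\mathbb R\to\mathbb R$ satisfying (2) on the whole line, with $a\le2\bar a$, whose Newton approximations either break down at a point which is not a zero or enter a cycle of period two.*

**Proof.** (i) We may assume that $a>0$, $x_0=0$ and $f'(0)=I$. Put $g(x):=x-f(x)$, $r:=3a$ and $\kappa:=\bar\omega(a)/\bar\omega(r)<1$. Since $r\le\bar a$, we have

$$1-\omega(r)\ge\bar\omega(r)>0,\qquad \bar\omega(r)\le\tfrac12 .$$

We prove by induction that $\|x_n\|\le r$ and $d_n:=\|x_n-x_{n-1}\|\le\kappa^{n-1}a$. This is clear for $n=1$. If it holds up to $n$, then $f'(x_n)$ is invertible by the Banach lemma, and $\|f(x_n)\|\le\Omega(d_n)$. Hence

$$d_{n+1}\le\frac{\Omega(d_n)}{1-\omega(r)}\le\kappa d_n .$$

We bound the position by means of (10), without summing the steps:

$$\|x_{n+1}\|\le a+\Omega(r)+\omega(r)a\le a+3a\,\bar\omega(r)+a(1-\bar\omega(r))\le3a .$$

This completes the induction. So $(x_n)$ is a Cauchy sequence and $f(x_n)\to0$.

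(ii) If $r_*\le2\bar a$, take $f(t):=t-r_*-\Omega(t_+)$ and $x_0=0$. Then $a=x_1=r_*$, $f'(x_1)=0$ and $f(x_1)\ne0$.

Otherwise put $a:=2\bar a<r_*$ and $d:=\Omega(a)/(1-\omega(a))$. Since $\omega(a)+\bar\omega(a)\ge1$, we have $d\ge a$. Therefore

$$\beta:=\frac{1-\omega(a)}{\bar\omega(d/2)}\le\frac{1-\omega(\bar a)}{\bar\omega(\bar a)}=1 .$$

Define

$$G(t):=\begin{cases}\omega(t_+),&t\le a,\\[2pt] \omega(a)-\beta\,\omega\big((\min\{t-a,\ a+d-t\})_+\big),&t\ge a,\end{cases}\qquad f(t):=t-a-\int_0^tG .$$

On each of the two half-lines, $G$ has modulus $\omega$, by subadditivity. For $t'\le a\le t$, the number $G(t)-G(t')$ is a difference of two numbers in $[0,\omega(t-t')]$. Hence (2) holds with $x_0=0$. Moreover,

$$f'(a)=f'(a+d)=1-\omega(a),\qquad f(a)=-d(1-\omega(a)),$$

$$f(a+d)=2\beta\,\Omega(d/2)=d(1-\omega(a)).$$

The Newton approximations are thus $0,\ a,\ a+d,\ a,\ a+d,\dots$ $\square$

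**Remark 3.3.** Let $\omega(t)=Kt^\theta$. Then $K\bar a^\theta=(1+\theta)/(2+\theta)$, and the condition on $a$ in Theorem 3.2(i) becomes

$$Ka^\theta\le3^{-\theta}\,\frac{1+\theta}{2+\theta}. \tag{18}$$

For $\theta$ near $1$, this is more restrictive than Theorem 3.1. For small $\theta$, it admits values of $a$ that are larger by an unbounded factor.

To see this, consider the recurrence

$$s_0=0,\qquad s_1=a,\qquad s_{n+1}=s_n+\frac{\Omega(s_n-s_{n-1})}{1-\omega(s_n)}. \tag{19}$$

The majorizing sequence of [5] dominates $(s_n)$, so under the hypotheses of Theorem 3.1 we have $s_n<r_*$ for all $n$.

Fix $b\in(0,1)$ and an integer $n>b^{-2}$. Take $a=b\bar a$ and let $\theta\to0$. Both $\omega(t\bar a)$ and $\bar\omega(t\bar a)$ tend to $\frac12$, locally uniformly in $t>0$. Hence $(s_n-s_{n-1})/\bar a\to b$ and $s_n/\bar a\to nb$. It follows that, for small $\theta$,

$$\omega(s_n)+\bar\omega(s_n-s_{n-1})=1+\frac\theta2\big(\log(nb^2)+o(1)\big)>1 .$$

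From this index on, the steps of (19) increase, and the sequence leaves $[0,r_*)$. By monotonicity, the same happens for every larger $a$. Thus any criterion which keeps (19) below $r_*$ admits only $a=o(\bar a)$ as $\theta\to0$, whereas (18) admits $a=\bar a/3$.

Finally,

$$\frac{\bar a}{a_*}=\frac{1+\theta}{\theta}\Big(\frac{1+\theta}{2+\theta}\Big)^{1/\theta}\sim\frac{\sqrt e}{\theta}\,2^{-1/\theta}\qquad(\theta\to0).$$

By Theorem 3.2(ii), for small $\theta$ Newton's method can fail when $a$ is an exponentially small fraction of the solvability threshold.

## References

[1] J. Appell, E. De Pascale, J. V. Lysenko, P. P. Zabrejko, *New results on Newton–Kantorovich approximations with applications to nonlinear integral equations*, Numer. Funct. Anal. Optim., **18**(1997), 1-17.

[2] I. K. Argyros, J. A. Ezquerro, M. A. Hernández-Verón, Á. A. Magreñán, *Convergence of Newton's method under Vertgeim conditions: new extensions using restricted convergence domains*, Proceedings of CMMSE 2016.

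[3] I. K. Argyros, S. Hilout, *Weaker conditions for the convergence of Newton's method*, J. Complexity, **28**(2012), 364-387.

[4] I. K. Argyros, *New unifying convergence criteria for Newton-like methods*, Appl. Math. (Warsaw), **29**(2002), 359-369.

[5] F. Cianciaruso, *Convergence theorems for Newton-like methods for operators with generalized Hölder derivative*, Fixed Point Theory, **5**(2004), 21-35.

[6] F. Cianciaruso, *A further journey in the "terra incognita" of the Newton–Kantorovich method*, Nonlinear Funct. Anal. Appl., **15**(2010).

[7] F. Cianciaruso, E. De Pascale, *Newton–Kantorovich approximations when the derivative is Hölderian: old and new results*, Numer. Funct. Anal. Optim., **24**(2003), 713-723.

[8] E. De Pascale, P. P. Zabreiko, *The convergence of the Newton–Kantorovich method under Vertgeim conditions: a new improvement*, Z. Anal. Anwend., **17**(1998), 271-280.

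[9] O. P. Ferreira, *Local convergence of Newton's method under majorant condition*, arXiv:1002.4534 (2010).

[10] L. V. Kantorovich, G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford (1982).

[11] B. A. Vertgeim, *On conditions for the applicability of Newton's method* (Russian), Dokl. Akad. Nauk SSSR, **110**(1956), 719-722.

[12] J. Xu, J. Hu, *A counterexample to a three-step convergence bound for BFGS with exact line search*, arXiv:2611.02719 (2026).

[13] P. P. Zabrejko, D. F. Nguen, *The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates*, Numer. Funct. Anal. Optim., **9**(1987), 671-684.
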